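# CONFOUNDED CONTEXTUAL BANDITS WITH CONTEXT-DEPENDENT LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study contextual bandits in which a bilinear treatment effect passes through an unknown increasing link that may differ for every context. The model contains additive confounders, confounders inside a generalized linear link, and context-dependent responsiveness. For additive confounders, Anonymous (2026) proves $\tilde O(d\sqrt{T\log N})$ regret with $N$ actions in dimension $d=d_xd_a$. That paper leaves open a $\sqrt d$ gap to its lower bound and the extension to nonlinear links. We address both at once. For i.i.d. contexts with an arbitrary unknown law and smooth links, we prove regret $\tilde O(\sqrt{dT\log N}+d^{9/2})$, whose leading term matches the lower bound. For adaptively chosen contexts and links, without smoothness, we prove $\tilde O(\min\{N^{1/4},\sqrt{d_a}\}\sqrt{dT})$. The results are statistical: our policies do not run in polynomial time.

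## 1 INTRODUCTION

In personalized services, the response to a recommendation often depends more on the user than on the item. Semiparametric contextual bandits model this by adding an unrestricted, action-independent confounder to a linear treatment effect (Greenewald et al., 2017; Krishnamurthy et al., 2018). For bilinear effects, Anonymous (2026) shows that the orthogonalized Thompson sampler INF-TS has regret $\tilde O(d\sqrt{T\log N})$, and gives an $\Omega(\sqrt{dT\log N})$ lower bound with i.i.d. contexts.

Additivity is restrictive. In a logistic click model, the baseline of a user also determines how strongly that user reacts to the item. Centering the actions removes a shift, but it leaves this unknown slope in place. The slope varies with the context, so it does not average to a common factor. Even the direction of the treatment parameter can then be unidentifiable. We therefore ask: *does the optimal regret of linear bandits survive when every context has its own unknown link?*

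**Our contributions.** We show that it does, for links whose slopes lie between two positive constants.

For i.i.d. contexts and smooth links, Theorem 3.3 gives $\tilde O(\sqrt{dT\log N}+d^{9/2})$ regret. For $T\ge d^8$ this removes the $\sqrt d$ gap, in a class that includes confounded generalized linear models. No diversity condition on the contexts is needed.

For adaptive contexts and links, Theorem 3.4 gives $\tilde O(\min\{N^{1/4},\sqrt{d_a}\}\sqrt{dT})$ regret at every horizon. Its assumptions are weaker than those for INF-TS. Up to logarithms of $T$, its bound is smaller by a factor of at least $\sqrt{d_x\log N}$.

## 2 PRELIMINARIES

At time $t\in[T]$, the learner sees a context $x_t\in\mathbb R^{d_x}$ and a list $\mathcal A_t$ of $N\ge2$ actions in $\mathbb R^{d_a}$. It chooses $a_t\in\mathcal A_t$ and receives
$$r_t=g_t(x_t^\top\mathbf\Theta a_t)+\varepsilon_t(a_t).\tag{1}$$
Neither $\mathbf\Theta$ nor the link $g_t:\mathbb R\to\mathbb R$ is observed.

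**Assumption 2.1 (Bounded environment).** The vectors $\mathrm{vec}(\mathbf\Theta)$, $x_t$ and $a\in\mathcal A_t$ have norm at most one, and $|g_t(x_t^\top\mathbf\Theta a)|\le M$. The tuple $(x_t,\mathcal A_t,g_t,\varepsilon_t)$ may depend on the past, but is generated before the learner randomizes at time $t$. Given the past and $(x_t,\mathcal A_t,g_t)$, each $\varepsilon_t(a)$ is centered and $\sigma^2$-sub-Gaussian.

**Assumption 2.2 (Increasing links).** For some $\kappa\ge1$ and all $u\ge v$, we have $(u-v)/\kappa\le g_t(u)-g_t(v)\le u-v$.

Among the upper bounds, only Theorem 3.3 uses the next assumption.

**Assumption 2.3 (Smooth stochastic environment).** Each tuple $(x_t,\mathcal A_t,g_t,\varepsilon_t)$ is drawn independently of the past from one unknown law, and $g_t'$ is $\beta$-Lipschitz.

Only the values of $g_t$ on $[-1,1]$ matter, so a link may be extended linearly outside that interval.

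**Example 2.4 (Additive confounder).** The link $g_t(u)=u+\phi(x_t)$ gives the model of Anonymous (2026), with $\kappa=1$ and $\beta=0$.

**Example 2.5 (Confounded clicks).** Let $g_t(u)=g(u+\phi(x_t))$ on $[-1,1]$, where $g$ is logistic and $\phi$ is any measurable function with $|\phi|\le B$. We may take $\kappa=4e^{B+1}$ and $\beta=1$.

**Example 2.6 (Responsiveness).** Let $g_t(u)=\phi(x_t)+c(x_t)u$ with $c(x)\in[1/\kappa,1]$. Orthogonalized regression is already inconsistent here. Take uniformly played actions $\pm1$, the parameter $\mathbf\Theta=(0.6,0.4)^\top$, and frequent contexts $e_1,e_2$ with slopes $1/2$ and $1$. The regression limit is close to $(0.3,0.4)$, which selects the wrong action at a rare third context $(e_1-e_2)/\sqrt2$.

The learner knows $T,M,\sigma,\kappa$ and, where relevant, $\beta$. Its regret is
$$\mathrm{Regret}_T=\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}g_t(x_t^\top\mathbf\Theta a)-g_t(x_t^\top\mathbf\Theta a_t)\Big).$$
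The symbols $\lesssim$ and $\tilde O$ hide a factor $C(\kappa\log T)^C$ with $C$ universal. They hide no dependence on $N$. In informal statements, $M,\sigma,\beta$ are constants. We assume that $T$ exceeds $d$, $\kappa$ and a universal constant, since otherwise $\mathrm{Regret}_T\le2T$ implies our upper bounds.

### 2.1 Related works

For additive confounders, Krishnamurthy et al. (2018) obtain $\tilde O(d\sqrt T)$ regret, and Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$ for a fixed action set. With a known link and no confounder, $\sqrt{dT}$ rates appear in Li et al. (2017) and Bae & Lee (2026). Single-index bandits (Kang et al., 2025; Dey et al., 2026) have one unknown link shared by all rounds.

Changing links have been studied without contexts. Lykouris et al. (2020) allow adversarial scaling of multi-armed bandits. Lattimore (2021) obtains $\tilde O(d\sqrt T)$ regret for changing convex links on a fixed convex body. His use of the level sets of a forecast, and of minimax duality, is close to ours.

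For unconfounded linear rewards and adaptive action sets, Jin (2026) establishes the rate $N^{1/4}\sqrt{dT}$ when $N\le d$. We use his repair sequences. His repairs correct a ridge estimate, which is inconsistent in our model. We instead apply them to differences between actions with similar forecasts.

Our forecasts follow the defensive forecasting and online multicalibration method (Vovk et al., 2005; Gupta et al., 2022). Our exploration combines inverse-gap weights (Abe & Long, 1999) with leverage thresholds (Auer, 2002). The stochastic analysis builds on the information argument of Russo & Van Roy (2016), its minimax use by Bubeck et al. (2015), and entropy telescoping as in Raghavendra & Tan (2012). Ghost contexts and stochastic matrix inversion appear in Neu & Olkhovskaya (2020). The main new step is Lemmas C.5 and C.6, which describe the effect of all the unknown slopes with few bits at every scale.

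## 3 LEARNING WITH CONTEXT-DEPENDENT LINKS

We proceed in two stages. The first reduces each action set to a shortlist on which the link is nearly affine. The second chooses within the shortlist, where an unknown slope and intercept remain.

**Normalization.** Let $S=2(M+1)+8\sigma\sqrt{\log T}$. The learner replaces $r_t$ by a bit $\bar r_t$ whose mean is $1/2+r_t/S$ clipped to $[0,1]$. Let $f_t(a)$ be the mean of this bit under action $a$, given the past and $(x_t,\mathcal A_t,g_t)$.

Fix a $T^{-4}$-net $\mathcal T$ of the unit ball of $\mathbb R^d$ with at most $(3T^4)^d$ points. Let $\theta\in\mathcal T$ be nearest to $\mathrm{vec}(\mathbf\Theta)/S$, and put
$$z_a=a\otimes x_t,\qquad v_t(a)=\langle\theta,z_a\rangle,\qquad h_t(u)=\tfrac12+g_t(Su)/S.$$
The link $h_t$ satisfies Assumption 2.2. Let $a_t^*$ maximize $v_t$, and set $\Delta_t(a)=h_t(v_t(a_t^*))-h_t(v_t(a))\in[0,2]$. Integrating the sub-Gaussian tail shows that clipping moves a mean by at most $T^{-8}$. Hence, with $\xi=T^{-3}$,
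$$|f_t(a)-h_t(v_t(a))|\le\xi,\qquad \mathrm{Regret}_T\le S\sum_t\big(\Delta_t(a_t)+2\xi\big).\tag{2}$$

### 3.1 Treatment effect inference through betting

The procedure SHORTLIST runs for $n\le T$ rounds. Its parameters satisfy $\sqrt{d/n}\le\eta\le\delta_0\le1$, with $\delta_0$ a power of two. Let $\omega_0$ be the largest power of two not exceeding $d/(\eta n)$. Set
$$L=\lceil\log_2T\rceil+3,\qquad\mu=1/(8L^2),\qquad\Lambda=C_0\kappa^2L^5,$$
where $C_0$ is a large universal constant. At most $L$ powers of two lie in $[\omega_0,2]$.

**Shells and pairs.** Each round uses a forecast $q\in\{0,1/T,\dots,1\}^N$ of $f_t$, chosen below. Let $\hat a$ maximize $q$, and let $\gamma(a)=q(\hat a)-q(a)$. Define the shells $\mathcal S_{\delta_0}=\{\gamma<\delta_0\}$ and $\mathcal S_\delta=\{\delta/2\le\gamma<\delta\}$ for dyadic $\delta\in(\delta_0,2]$.

For $a\in\mathcal S_\delta$ and dyadic $\omega\in[\omega_0,\delta]$, let $a^{[\omega]}$ have the highest forecast among the actions of $\mathcal S_\delta$ that share the value $\lfloor\gamma(a)/\omega\rfloor$. Put $a^{[\omega_0/2]}=a$. The action $l_\delta=a^{[\delta]}$ is common to the whole shell, and $l_{\delta_0}=\hat a$.

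The *class* $j=(\delta,\omega)$ consists of the pairs $(a^{[\omega/2]},a^{[\omega]})$ with $a\in\mathcal S_\delta$. It has at most $K_j$ pairs, where $K_j=2\delta/\omega$ if $\omega>\omega_0$, and $K_j=N$ for the *leaf* classes $\omega=\omega_0$. A pair $e=(a,a')$ in the class has vector $b_e=z_a-z_{a'}$ and satisfies $0\le q(a')-q(a)<\omega$.

Each class keeps a matrix $V_{j,t}$, initially $4\mathbf I$. Define
$$w_j=\sqrt{\frac{d\delta}{\eta n}},\quad w_{j,t}=\max\Big\{w_j,\max_e\|b_e\|_{V_{j,t}^{-1}}\Big\},\quad\tau_j=\frac\delta{16L},\quad\tau_{j,t}=\tau_j\frac{w_{j,t}}{w_j}.$$
The class is *probed* if $w_{j,t}>w_j$. In that case we add $b_eb_e^\top$ to its matrix for the maximizing pair, whether or not that pair is played.

**Experiments.** An experiment plays one member of a pair, chosen by a fair coin. The experiments have the following probabilities.

| Experiment | Pair | Probability |
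|---|---|---|
| Probe | the maximizing pair of each probed class | $\mu$ |
| Audit | each pair of each class $j$ | $\mu\eta/(\delta K_j)$ |
| Design | each pair $e$ of each leaf class $j$ | $\mu\eta\lambda_j(e)/\delta$ |
| Shell | $(l_\delta,\hat a)$ for each nonempty shell | $\mu\eta/\delta$ |

Here $\lambda_j$ is the design of Lemma F.1 for the vectors of the class, which span at most $d_a$ dimensions. The probabilities sum to some $\bar p\le1/2$. With a further probability $\bar p$, the round is a *control* and plays $\hat a$. Otherwise it is *idle*, and its action and reward are irrelevant to the procedure. We write $p_q(o)$ for the probability of outcome $o$, and $a(o)$ for its action.

**Bettors.** A bettor assigns stakes $s(o)\in[-1,1]$, with stake zero on the idle outcome. Staking $s$ on a pair means staking $s$ on its first member and $-s$ on its second. We use the following families.

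1. A single bettor stakes $\eta$ on the control and $-\eta$ on every experimental outcome.
2. For $\vartheta\in\mathcal T$: if the maximizer of $\langle\vartheta,z_a\rangle$ lies in a shell $\delta>\delta_0$, stake $\delta/8$ on that shell experiment.
3. (One family per class.) For $\vartheta\in\mathcal T$: stake $\langle\vartheta,b_e\rangle/(4\kappa)$ on the probe.
4. (One family per leaf class.) For $\vartheta\in\mathcal T$: if $\max_e\langle\vartheta,b_e\rangle>4\tau_j$, stake $\langle\vartheta,b_e\rangle/(4\kappa)$ on each design pair.
5. (One family per class.) A bettor is a list of at most $m_j=\lfloor\Lambda d\omega/\delta\rfloor$ repairs $(t,k,\pm)\in[n]\times[K_j]\times\{\pm\}$. It keeps a vector $u$, initially zero. At time $t$, each repair $(t,k,\pm)$ adds $\pm\tau_{j,t}b_e/w_{j,t}^2$ to $u$, where $e$ is the $k$th pair, if there is one. The bettor then finds the pair maximizing $u^\top V_{j,t}^{-1}b_e$. If this value is at least $3\tau_{j,t}$, it stakes $\tau_j/(4\kappa)$ on the audit of that pair.

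One unit of wealth is split equally among the at most $4L^2$ families, and equally within each family. After a round, a bettor's wealth is multiplied by $1+\frac12s(o)(\bar r_t-q(a(o)))$.

**Choosing the forecast.** Let $\bar s_q(o)$ be the wealth-weighted average of the stakes that forecast $q$ would induce. Draw $q_t$ from a law $\nu_t$ such that
$$\sum_q\nu_t(q)\sum_op_q(o)\,\bar s_q(o)\,(f-q)(a(o))\le1/T\quad\text{for all }f\in[0,1]^N.\tag{3}$$
Such a law exists by the minimax theorem. Indeed, the left side is affine in each of $f$ and $\nu_t$, and for a given $f$ the nearest grid point satisfies the inequality.

The shortlist $\mathcal C_t$ is $\{\hat a_t\}$ if some class $(\delta_0,\omega)$ is probed, and $\mathcal S_{\delta_0}$ otherwise.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, together with one of the following conditions:*

- *(a) $\eta n\delta_0>\Lambda d^2$;*
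- *(b) $N\le T^2$ and $\eta\ge N^{1/4}\sqrt{d/n}$;*
- *(c) $\eta^2\ge32\kappa Ld_ad/n$.*

*Then, with probability at least $1-T^{-2}$,*
$$\sum_t\Delta_t(\hat a_t)\lesssim\delta_0n,\qquad\sum_t\sum_{o\text{ not idle}}p_{q_t}(o)\Delta_t(a(o))\lesssim\eta n,\qquad\sum_t\min_{a\in\mathcal C_t}\Delta_t(a)\lesssim\eta n,$$
*and $v_t$ varies by at most $\sqrt{\Lambda d}\,\delta_0/2$ on every $\mathcal C_t$.*

### 3.2 Thompson sampling on shortlists

A *$(\rho,\zeta)$-local instance* consists of $\theta\in\mathcal T$ and a law of triples $(Z,c,f)$. Here $Z=(z_a)$ is a list of at most $N$ points of $\mathcal T$, $c\in[1/\kappa,1]$, and $f(a)\in[0,1]$. With $\ell(a)=c\langle\theta,z_a\rangle$, we require that $\ell$ varies by at most $\rho$, and that $f-\ell$ is uniformly within $\zeta$ of a constant, which may depend on the triple. Triples are drawn i.i.d. The learner sees only $Z_t$ and a Bernoulli reward with mean $f_t(a_t)$.

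**Proposition 3.2.** *For $n\le T$ and $\rho\ge T^{-1/2}$, there is a policy that satisfies, on every $(\rho,\zeta)$-local instance,*
$$\mathbb E\sum_{t\le n}\big(\max_a\ell_t(a)-\ell_t(a_t)\big)\lesssim\sqrt{dn\log N}+\sqrt d\,(\rho^2+\zeta)\,n.$$

We prove this bound for exact Thompson sampling under every finitely supported prior, and then apply minimax duality. The proof splits the regret into dyadic scales $m$. Scale $m$ is detected by a test of squared norm about $d/m$. The test is built from the best actions and slopes of about $m$ other contexts, which carry about $m\log N$ nats. The product is $d\log N$ at every scale.

**Algorithm 1.** Use epochs of $2n$ rounds, for $n=1,2,4,\dots$. Put $\eta=\sqrt{d/n}$, and let $\delta_0(n)$ be the smallest power of two exceeding $\Lambda d\eta$. While $\delta_0(n)>1$, play arbitrarily. In each later epoch, run a fresh copy of SHORTLIST on the odd rounds. In the first such epoch, all remaining choices are arbitrary. In the others:

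1. Choose a round of the previous SHORTLIST run uniformly, and freeze the state at the start of that round. This gives a randomized map from $(x,\mathcal A)$ to shortlists.
2. On even rounds, apply this map and round the features to $\mathcal T$. Follow the policy of Proposition 3.2 with $\rho=\sqrt{\Lambda d}\,\delta_0(n/2)$ and $\zeta=S\beta\rho^2+2\xi$.
3. On idle odd rounds, play as step 2 would in its current state, without updating that state.

### 3.3 Regret upper bounds

**Theorem 3.3 (Stochastic contexts).** *Under Assumptions 2.1–2.3, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]\lesssim S\sqrt{dT\log N}+S(1+S\beta)\,d^{9/2}.$$

**Theorem 3.4 (Adaptive contexts and links).** *Under Assumptions 2.1 and 2.2, there is a policy with*
$$\mathbb E[\mathrm{Regret}_T]\lesssim S\min\{N^{1/4},\sqrt{d_a}\}\sqrt{dT}.$$

The second policy is a single run of SHORTLIST that plays $\hat a_t$ when idle. All four results above are proved in Appendix C.

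### 3.4 A regret lower bound

The construction of Anonymous (2026) extends to any fixed link. Appendix D gives the short argument.

**Theorem 3.5.** *Let $g$ be a known link satisfying Assumption 2.2. Let $M\ge|g(0)|+1$, $T\ge\sigma^2d^2$ and $k=\min\{\lfloor\log_2N\rfloor,d_a\}$. Every policy has expected regret at least $\sigma\sqrt{dkT}/(4\kappa)$ on some instance with $g_t=g$, i.i.d. contexts and action sets, and Gaussian noise.*

Thus, for constant $M\ge1$, $\sigma>0$, $\kappa$ and $\beta$, and for $T\ge d^8$, the minimax regret under Assumptions 2.1–2.3 is
$$\tilde\Theta\Big(\sqrt{dT\min\{\log N,d_a\}}\Big).$$
Theorem 3.5 also shows that Theorem 3.4 is tight for $N\ge2^{d_a}$. It is tight for $d_x=1$, $N\le d$ and $T\ge d^2$ as well. There, Jin (2026, Theorem 1) proves an $\Omega(N^{1/4}\sqrt{dT})$ bound for linear rewards, standard Gaussian noise and adaptive action sets.

## REFERENCES

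N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. Confounded linear contextual bandits. Submission to ICLR 2027, 2026.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

D. Dey, S. Bhore, and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.

K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.

V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

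Y. Kang et al. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751, 2025.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

S.-J. Kim, G.-S. Kim, and M. Oh. Experimental design for semiparametric bandits. *COLT*, 2025.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.

L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Bandits with adversarial scaling. *ICML*, 2020.

G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

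D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A NOTATION

We write $\|x\|_V^2=x^\top Vx$, $A^*$ for an adjoint, and $H$ for entropy in nats. Ties are broken by action index. The universal constant $C$ may change between occurrences.

## B CONCLUSION

Up to logarithms and powers of $\kappa$, unknown smooth context-dependent links do not change the minimax regret with i.i.d. contexts. The result has three limitations. The policies are inefficient, and the one in Proposition 3.2 is specified only as a minimax strategy, so we report no experiments. The additive term $d^{9/2}$ and the powers of $\kappa$ are not optimized. We also do not know whether the rate $\sqrt{dT\log N}$ holds for nonsmooth links, or for arbitrary context sequences fixed in advance.

## C DEFERRED PROOFS OF THE REGRET UPPER BOUNDS

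### C.1 Bounding the gains of the bettors

Define the *gain* of a bettor as
$$G=\sum_{t\le n}\sum_op_{q_t}(o)\big[s_t(o)(f_t-q_t)(a(o))-s_t(o)^2\big].$$

**Lemma C.1.** *With probability at least $1-T^{-2}$, every bettor has $G\le4\log(3T^2/\pi)$, where $\pi$ is its initial wealth.*

The proof is in Appendix E.1. Through Appendix C.2 we work on this event, so a bettor may be selected in hindsight. Bettors indexed by $\mathcal T$ have $G\le CdL$.

A stake $s$ on a pair $(a,a')$ contributes to the gain the probability of the experiment times
$$\tfrac s2\big[f_t(a)-f_t(a')+q_t(a')-q_t(a)\big]-s^2.\tag{4}$$
Suppose the pair lies in class $(\delta,\omega)$ and $s=\langle\theta,b_e\rangle/(4\kappa)$. Assumption 2.2 and (2) give $s(f_t(a)-f_t(a'))\ge4s^2-2\xi|s|$. Since $\xi\le\omega/2$, expression (4) is then at least
$$s^2-|s|\omega\ge(s^2-\omega^2)/2.\tag{5}$$

**Lemma C.2.** *Class $j=(\delta,\omega)$ is probed at most $2L\eta n/\delta$ times, and $\sum_t(\tau_{j,t}-\tau_j)\le\eta n$. With $\alpha_j=\tau_j/w_j$, we have $\|\theta\|_{V_{j,t}}^2\le\alpha_j^2\Lambda d\omega/\delta$ for all $t$.*

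*Proof.* In a probed round, $w_{j,t}\le1$, and the determinant is multiplied by $1+w_{j,t}^2$. Its total growth factor is at most $(1+n)^d$, so $\sum_{\rm probed}w_{j,t}^2\le2dL$. Both the number of probes and $\sum_{\rm probed}w_{j,t}/w_j$ are therefore at most $2dL/w_j^2=2L\eta n/\delta$. This proves the first two claims.

Apply (5) to the bettor $\theta$ of family 3. This gives $\sum_{\rm probed}(s_t^2-\omega^2)\le CdL/\mu$, and hence
$$\|\theta\|_{V_{j,t}}^2\le4+16\kappa^2\sum_{\rm probed}s_t^2\le C\kappa^2L^3\big(d+\eta n\omega^2/\delta\big).$$
Now multiply by $\alpha_j^{-2}=256L^2d/(\eta n\delta)$, and use $d/(\eta n)\le2\omega$ and $\omega\le\delta$. ∎

### C.2 The shortlist

Let $D_{j,t}=\max_e\langle\theta,b_e\rangle$ over the pairs of class $j$, with value zero for an empty class. Put $X_{j,t}=(D_{j,t}-4\tau_j)_+$.

**Lemma C.3.** *Under any of (a), (b) and (c), every class has $\sum_tX_{j,t}\lesssim\eta n$.*

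*Proof.* We construct a repair list along the realized run. At time $t$, while some $b\in\{\pm b_e\}$ has $\langle\theta-V_{j,t}^{-1}u,b\rangle>\tau_{j,t}$, add $\alpha_jb/w_{j,t}$ to $u$.

Each repair raises $\Psi=\langle\theta,u\rangle-\frac12\|u\|_{V_{j,t}^{-1}}^2$ by at least $\alpha_j^2/2$. Enlarging the matrix does not lower $\Psi$. Also, $\Psi$ starts at zero and never exceeds $\frac12\|\theta\|_{V_{j,t}}^2$. By Lemma C.2 there are at most $m_j$ repairs. The list is therefore a bettor of family 5, and this bettor predicts every $\langle\theta,b_e\rangle$ within $\tau_{j,t}$.

When it does not bet, $D_{j,t}\le4\tau_{j,t}$. By Lemma C.2, these rounds contribute at most $4\eta n$ to $\sum_tX_{j,t}$.

When it bets $s=\tau_j/(4\kappa)$ on a pair $e$, the value $y=\langle\theta,b_e\rangle$ satisfies $y\ge2\tau_{j,t}\ge8\kappa s$ and $D_{j,t}\le2y$. Since $\xi\le s$ and $q_t(a')\ge q_t(a)$, expression (4) is at least $sy/(2\kappa)-2s^2\ge sy/(4\kappa)$. The gain in this round is thus $\gtrsim\eta D_{j,t}/K_j$.

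The family has at most $(2nK_j+1)^{m_j}$ members. If $m_j=0$, its only member never bets. Lemma C.1 therefore gives
$$\sum_tX_{j,t}\lesssim\eta n+K_jm_j\log(2K_j)/\eta.\tag{6}$$
For a class that is not a leaf, $K_jm_j\le2\Lambda d$ and $K_j\le8T$. The claim follows from $d/\eta\le\eta n$.

For a leaf class, $m_j\le\Lambda d^2/(\eta n\delta_0)$. Under (a), this forces $m_j=0$. Under (b), the last term of (6) is $\lesssim Nd^2/(\eta^3n)\le\eta n$.

Under (c), we use the bettor $\theta$ of family 4 instead. Here $\omega_0\le\tau_j/(2\kappa d_a)$. When $D_{j,t}>4\tau_j$, Lemma F.1 gives
$$\sum_e\lambda_j(e)s_e^2\ge D_{j,t}^2/(16\kappa^2d_a)\ge2\omega_0^2.$$
By (5), the gain in that round is $\gtrsim\eta D_{j,t}^2/(\delta d_a)\gtrsim\eta D_{j,t}/d_a$. The bettor is inactive in all other rounds. Hence $\sum_tX_{j,t}\lesssim d_ad/\eta\le\eta n$. ∎

*Proof of Proposition 3.1.* Let $X_t=\sum_jX_{j,t}$, and let $\delta_t$ index the shell of $a_t^*$. Summing along the chain of pairs from $a_t^*$ to $l_{\delta_t}$ gives
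$$\Delta_t(l_{\delta_t})\le v_t(a_t^*)-v_t(l_{\delta_t})\le\delta_t/4+X_t.$$
If $\delta_t>\delta_0$, then $\gamma(l_{\delta_t})\ge\delta_t/2$. By (4), the bettor $\theta$ of family 2 then gains at least
$$\frac{\mu\eta}{16}\big[f_t(l_{\delta_t})-f_t(\hat a_t)+\delta_t/4\big]\ge\frac{\mu\eta}{16}\big[\Delta_t(\hat a_t)-X_t-2\xi\big].$$
Lemmas C.1 and C.3 imply $\sum_{t:\delta_t>\delta_0}\Delta_t(\hat a_t)\lesssim\eta n$. If $\delta_t=\delta_0$, then $l_{\delta_t}=\hat a_t$. Combining the two cases,
$$\Delta_t(\hat a_t)\le\delta_0\mathbb 1\{\delta_t=\delta_0\}+Y_t,\qquad Y_t\ge0,\quad\sum_tY_t\lesssim\eta n.\tag{7}$$
This proves the first bound.

Next, $(f_t-q_t)(\hat a_t)-(f_t-q_t)(a)\ge\Delta_t(a)-\Delta_t(\hat a_t)-\gamma(a)-2\xi$. Let $G\lesssim1$ be the gain of the bettor in family 1. The second sum in the proposition is then at most
$$\frac G\eta+\sum_t\Big[2\bar p_t\Delta_t(\hat a_t)+\sum_{o\text{ experimental}}p_{q_t}(o)\gamma(a(o))+\eta+\xi\Big].$$
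Every experimental outcome belongs to a shell $\delta(o)\ge\delta_0$ and has $\gamma(a(o))<\delta(o)$. The table of probabilities and Lemma C.2 give $\sum_t\sum_op_{q_t}(o)\delta(o)\lesssim\eta n$. This controls both the $\gamma$ terms and $\sum_t\bar p_t\delta_0$. With (7), the second bound follows.

The shortlist always contains $\hat a_t$. It contains $a_t^*$ if $\delta_t=\delta_0$ and no class $(\delta_0,\omega)$ is probed. Such probes occur in at most $2L^2\eta n/\delta_0$ rounds, so (7) gives the third bound.

Finally, suppose no such class is probed. Lemma C.2 gives $|\langle\theta,b_e\rangle|\le w_j\|\theta\|_{V_{j,t}}\le\sqrt{\Lambda d}\,\delta_0/(16L)$ for all their pairs. Each action of $\mathcal C_t$ is joined to $\hat a_t$ by at most $L$ pairs, which bounds the variation of $v_t$. In all other rounds $\mathcal C_t$ is a singleton. ∎

### C.3 Information carried by ghost contexts

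We turn to Proposition 3.2. It is trivial for $\rho>1$, so assume $\rho\le1$.

A local problem has finitely many deterministic policies. Each instance gives a bounded vector of expected regrets, indexed by these policies. Apply the minimax theorem to the closed convex hull of these vectors. It then suffices to bound the Bayesian regret of some policy for each finitely supported prior on instances.

Fix such a prior. Let $\mathcal H_t$ be the observed history before time $t$, and let $a_t^*$ maximize $\langle\theta,z_a\rangle$ over $Z_t$. Thompson sampling draws $a_t$ from the law $p_t$ of $a_t^*$ given $(\mathcal H_t,Z_t)$.

Let $J$ be the smallest power of two with $J\ge2\rho^{-2}$. Then $\rho^2J\le4$ and $J\le4T$. For the analysis only, we draw the following variables once, for use in all rounds:

- $J-1$ *ghost* triples, independently from the law of the instance;
- independent uniform indices $\iota=(I,i_1,i_2,\dots)$ in $[J]$;
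- independent uniform variables $\Upsilon_1,\Upsilon_2,\dots$ in $[0,1]$.

Let $\mathcal G_t$ be generated by $\mathcal H_t$, $Z_t$, $\iota$ and the lists $Z$ of the ghosts. Let $\tilde p_t$ be the law of $a_t^*$ given $\mathcal G_t$. For a finite-valued function $U$ of the instance and the auxiliary variables, define
$$\mathcal I_t(U)=\mathbb E\,\mathrm{Var}_{\tilde p_t}\big(\mathbb E[\ell_t\mid\mathcal G_t,U]-\mathbb E[\ell_t\mid\mathcal G_t]\big).$$

**Lemma C.4.** *We have $\sum_t\mathbb E\,\mathrm{KL}(\tilde p_t\|p_t)\le J\log N$, and*
$$\sum_t\mathcal I_t(U)\le2H(U)+16n\zeta^2+16\log N.$$

*Proof.* Continue the run beyond time $n$. Take one more independent list $Z_0$, with best action $a_0^*$, and put $H_t=H(a_0^*\mid\mathcal H_t,Z_0)\in[0,\log N]$.

Given the instance and $\mathcal H_t$, the current and ghost lists have the same joint law as $Z_0,Z_t,\dots,Z_{t+J-2}$. Hence $H(a_t^*\mid\mathcal G_t)\ge H_{t+J}$, and so $\mathbb E\,\mathrm{KL}(\tilde p_t\|p_t)\le H_t-H_{t+J}$. Summing over $t$ proves the first claim.

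Let $F_t=\mathbb E[f_t\mid\mathcal G_t,U]-\mathbb E[f_t\mid\mathcal G_t]$, and define $E_t$ in the same way from $\ell_t$. The action is drawn from $p_t$ using fresh randomness. By Pinsker's inequality, $2\mathbb E\sum_ap_t(a)F_t(a)^2$ is at most the mutual information of $U$ and $\bar r_t$ given $(\mathcal G_t,a_t)$. By the chain rule, these informations sum to at most $H(U)$.

The function $E_t-F_t$ is within $2\zeta$ of a constant, so $\mathrm{Var}_{p_t}E_t\le2\sum_ap_t(a)F_t(a)^2+8\zeta^2$. Also, $E_t$ varies by at most $2\rho$. Lemma F.2, applied to $(E_t-\mathbb E_{p_t}E_t)^2/(4\rho^2)$, gives
$$\mathrm{Var}_{\tilde p_t}E_t\le4\rho^2\,\mathrm{KL}(\tilde p_t\|p_t)+2\,\mathrm{Var}_{p_t}E_t.$$
Take expectations and sum over $t$. ∎

### C.4 Removing the slopes one scale at a time

Fix $t$. Insert the current triple among the ghosts at position $I$, and index the resulting *population* by $i\in[J]$. In this subsection, subscripts $i$ and $I$ refer to the population. Its members are i.i.d. given the instance, $\mathcal H_t$ and $\iota$. Thus $\iota$ is jointly independent of the instance, the history and the population.

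Let $\mathcal G$ be generated by $\mathcal H_t$ and the lists of the population, so that $\mathcal G_t=\mathcal G\vee\sigma(\iota)$. Let $p^i$ be the law of $a_i^*$ given $\mathcal G$, and put $\bar\ell_i=\mathbb E[\ell_i\mid\mathcal G]$. By the independence just noted, $p^I=\tilde p_t$ and $\bar\ell_I=\mathbb E[\ell_t\mid\mathcal G_t]$.

Let $\mathsf H_i$ be the space of mean-zero functions in $L^2(p^i)$. We identify any function on list $i$ with its centered version. Define $\psi_i\in\mathsf H_i$ by $\langle\psi_i,y\rangle=y(a_i^*)$ for $y\in\mathsf H_i$. Expanding in an orthonormal basis shows that, for every $\mathcal G$-measurable orthogonal projection $\Pi$,
$$\mathbb E[\psi_i\mid\mathcal G]=0,\qquad\mathbb E\big[\|\Pi\psi_i\|^2\mid\mathcal G\big]=\operatorname{rank}\Pi.\tag{8}$$
The expected regret of drawing from $\tilde p_t$ is $\mathbb E\langle\psi_I,\ell_I\rangle$.

Let $A_i:\mathbb R^d\to\mathsf H_i$ map $w$ to the function $a\mapsto\langle w,z_a\rangle$. Then $\|A_i\|\le1$, $\ell_i=c_iA_i\theta$ and $\|\ell_i\|\le\rho$. Let $\Pi_i^0$ project onto the span of $\bar\ell_i$.

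**Lemma C.5.** *For $m\in\{1,2,4,\dots,J\}$, there are $\mathcal G$-measurable orthogonal projections $\Pi_i^m\preceq Q_i^m\preceq\mathrm{Id}-\Pi_i^0$ with the following properties, where $\mathbf\Sigma_m=T^{-2}\mathbf I+J^{-1}\sum_iA_i^*Q_i^mA_i$:*
$$A_i=\Pi_i^0A_i+\sum_m\Pi_i^mA_i,\qquad\frac1J\sum_i\operatorname{rank}\Pi_i^m\le\frac{2d\log(1+T^2)}m,\qquad\|Q_i^mA_i\mathbf\Sigma_m^{-1/2}\|^2\le m.$$

The proof is in Appendix E.2.

Set $k_m=\lceil2\kappa m\log T\rceil$ and $\chi_k=\mathbb 1\{\Upsilon_k\le c_{i_k}\}$. A *collision* is the event $I\in\{i_1,\dots,i_{k_m}\}$. Let $U_m=(a_{i_k}^*,\chi_k)_{k\le k_m}$ if there is no collision, and let $U_m$ be blank otherwise. This variable never involves the current triple, so it is the same for every $t$. It takes at most $(2N)^{k_m}+1$ values, and so $H(U_m)\lesssim m\log N$.

**Lemma C.6.** *For every dyadic $m\le J$,*
$$\mathbb E\langle\Pi_I^m\psi_I,\ell_I\rangle\lesssim\sqrt{(d/m)\,\mathcal I_t(U_m)}+\sqrt d\,\rho^2.$$

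*Proof.* Write
$$B_i=Q_i^mA_i\mathbf\Sigma_m^{-1/2},\quad\vartheta=\mathbf\Sigma_m^{1/2}\theta,\quad\mathbf R=T^{-2}\mathbf\Sigma_m^{-1},\quad y_i=\Pi_i^m\psi_i.$$
Then $Q_i^m\ell_i=c_iB_i\vartheta$ and $J^{-1}\sum_iB_i^*B_i+\mathbf R=\mathbf I$. Also, $\|\vartheta\|\le2$ and $\|\mathbf R\vartheta\|\le1/T$. Define
$$\mathbf C=\frac1J\sum_ic_iB_i^*B_i,\qquad u=\frac1J\sum_ic_iB_i^*y_i.$$
We have $\mathbf I/\kappa\preceq\mathbf C+\mathbf R\preceq\mathbf I$. Cauchy–Schwarz gives $\|u\|^2\le J^{-1}\sum_i\|y_i\|^2$. By (8) and Lemma C.5, the right side has mean $\lesssim d/m$. Since $I$ is uniform and independent of the population, the quantity to be bounded equals $\mathbb E\langle u,\vartheta\rangle$.

Starting from $\mathbf w_0=0$, run the regularized least-mean-squares iteration
$$\mathbf w_k=\mathbf w_{k-1}+\frac1{2m}\Big[\chi_kB_{i_k}^*(y_{i_k}-B_{i_k}\mathbf w_{k-1})-\mathbf R\mathbf w_{k-1}\Big].$$
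Put $\mathbf w=\mathbf w_{k_m}$. The index $I$ is independent of $\mathbf w$, jointly with the instance, the history and the population.

*The norm of the test.* If $\|B\|^2\le m$, expanding the square gives
$$\|w+m^{-1}B^*(y-Bw)\|^2\le\|w\|^2+m^{-1}\big(\|y\|^2-\|Bw\|^2\big).$$
Each iteration averages a step of this form, or the identity, with the contraction $\mathbf I-\mathbf R/m$. By convexity, $\|\mathbf w_k\|^2\le\|\mathbf w_{k-1}\|^2+\|y_{i_k}\|^2/(2m)$. Therefore
$$\mathbb E\|B_I\mathbf w\|^2\le\mathbb E\|\mathbf w\|^2\lesssim\frac{k_m}m\cdot\frac dm\lesssim\frac dm.\tag{9}$$

*The mean of the test.* Let $\bar{\mathbf w}$ be the average of $\mathbf w$ over the variables $(i_k,\Upsilon_k)$. Averaging the recursion yields
$$u-(\mathbf C+\mathbf R)\bar{\mathbf w}=\Big(\mathbf I-\frac{\mathbf C+\mathbf R}{2m}\Big)^{k_m}u.$$
The right side has norm at most $\|u\|/T$, and $\|\bar{\mathbf w}\|\le\kappa\|u\|$. It follows that $|\langle u-\mathbf C\bar{\mathbf w},\vartheta\rangle|\le(2+\kappa)\|u\|/T$. Moreover, $\mathbb E\langle\mathbf C\bar{\mathbf w},\vartheta\rangle=\mathbb E\langle B_I\mathbf w,\ell_I\rangle$. We may therefore replace $\mathbb E\langle u,\vartheta\rangle$ by $\mathbb E\langle B_I\mathbf w,\ell_I\rangle$, at a cost $\lesssim\sqrt d/T\le\sqrt d\,\rho^2$.

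*The information in the test.* A collision has probability at most $k_m/J$. By (9) and Cauchy–Schwarz, collisions contribute $\lesssim\rho\sqrt{d/J}\le\sqrt d\,\rho^2$.

The vector $W=\mathbb 1\{\text{no collision}\}B_I\mathbf w$ is determined by $(\mathcal G_t,U_m)$. It is orthogonal to $\bar\ell_I$, because $Q_I^m\preceq\mathrm{Id}-\Pi_I^0$. Hence
$$\mathbb E\langle W,\ell_I\rangle=\mathbb E\big\langle W,\mathbb E[\ell_t\mid\mathcal G_t,U_m]-\bar\ell_I\big\rangle\le\sqrt{\mathbb E\|W\|^2\;\mathcal I_t(U_m)}.$$
Applying (9) completes the proof. ∎

*Proof of Proposition 3.2.* By Pinsker's inequality and Lemma C.4, replacing each $p_t$ by $\tilde p_t$ changes the total regret by at most $\rho\sqrt{nJ\log N/2}\le\sqrt{2n\log N}$. Decompose the remaining regret using Lemma C.5.

The vector $\Pi_I^0\psi_I$ is determined by $(\mathcal G_t,\theta)$. By (8), given $\mathcal G_t$ it has mean zero and second moment at most one. Thus $\mathbb E\langle\Pi_I^0\psi_I,\ell_I\rangle\le\sqrt{\mathcal I_t(\theta)}$, and $H(\theta)\lesssim d$.

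Now sum over $t$, and use Lemma C.6, Cauchy–Schwarz and Lemma C.4. The Bayesian regret is
$$\lesssim\sqrt{n(d+n\zeta^2+\log N)}+\sum_m\Big[\sqrt{\frac{nd}m\,(m\log N+n\zeta^2)}+\sqrt d\,\rho^2n\Big].$$
There are $O(\log T)$ values of $m$, which gives the claim. ∎

### C.5 Putting everything together

*Proof of Theorem 3.3.* Complete the last epoch if necessary, which only adds regret. Every epoch has $n\le T$. The epochs up to and including the first SHORTLIST run have total length $\lesssim d^3$. Every SHORTLIST run satisfies condition (a).

Consider a later epoch. By Proposition 3.1, its odd rounds that are not idle contribute $\lesssim\sqrt{dn}$ to $\mathbb E\sum_t\Delta_t(a_t)$.

A fresh round, with the shortlist given by the frozen map, has the same law as a uniformly chosen round of the previous run with its shortlist. By Proposition 3.1, $\mathbb E\min_{a\in\mathcal C_t}\Delta_t(a)\lesssim\sqrt{d/n}$. The same proposition shows that $v_t$ varies by more than $\rho/2$ on $\mathcal C_t$ with probability at most $T^{-2}$.

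For the analysis, replace every such wide shortlist by a singleton. This changes the even-round run with probability at most $n/T^2$, and its expected total gap by at most $2$.

Given the frozen state, the modified even rounds are i.i.d. The derivative $h_t'$ is $S\beta$-Lipschitz. Expand $h_t$ around the value of the first shortlisted action, and let $c_t$ be the derivative there. By (2), the rounds form a $(\rho,\zeta)$-local instance, including the error from rounding the features. Also, $\Delta_t(a)-\min_{\mathcal C_t}\Delta_t$ exceeds the local regret of $a$ by at most $2\zeta+2\xi$. Since $\rho^2n\le8\Lambda^3d^4$, Proposition 3.2 shows that the even rounds contribute
$$\lesssim\sqrt{dn\log N}+(1+S\beta)d^{9/2}.$$

On an odd round, the action proposed by step 3 has the same expected gap as the action of the next even round. Gaps are nonnegative, so the idle rounds contribute no more than the even rounds. Sum over the $O(\log T)$ epochs and apply (2). ∎

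*Proof of Theorem 3.4.* Take $n=T$. Let $\eta=\delta_0$ be the smallest power of two satisfying (b) if $N\le d_a^2$, and (c) otherwise. Then $\eta\lesssim\min\{N^{1/4},\sqrt{d_a}\}\sqrt{d/T}$. If $\eta>1$, any policy meets the bound. Otherwise, run SHORTLIST and play $\hat a_t$ when idle. The first two bounds of Proposition 3.1 give $\mathbb E\sum_t\Delta_t(a_t)\lesssim\eta T$. Apply (2). ∎

## D DEFERRED PROOF OF THE REGRET LOWER BOUND

*Proof of Theorem 3.5.* Draw $x_t$ uniformly from the standard basis, and draw a uniform $k$-subset of $[d_a]$. Offer all vectors with entries $\pm1/\sqrt k$ on this subset and zeros elsewhere, repeated as needed to give $N$ actions. Give $\mathbf\Theta$ independent uniform entries $\pm\epsilon$, where $\epsilon=(\sigma/2)\sqrt{d/T}$. Then $\|\mathrm{vec}(\mathbf\Theta)\|\le1$.

Each entry is active in a round with probability $k/d$. When it is active, flipping it changes any mean reward by at most $2\epsilon/\sqrt k$. The laws of the history before and after the flip therefore have divergence at most $2T\epsilon^2/(d\sigma^2)=1/2$, and total variation at most $1/2$.

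The current context and subset are independent of the history. So the learner chooses each active sign wrongly with probability at least $1/4$. Each wrong sign costs at least $2\epsilon/(\kappa\sqrt k)$. The regret averaged over $\mathbf\Theta$ is at least $T\epsilon\sqrt k/(2\kappa)=\sigma\sqrt{dkT}/(4\kappa)$. ∎

## E DEFERRED PROOFS OF TECHNICAL LEMMAS

### E.1 Proof of Lemma C.1

Write the wealth factor of bettor $i$ at time $t$ as $1+\varphi_{i,t}$, and put $P_i=\prod_t(1+\varphi_{i,t})$. The vector $f_t$ is fixed before $q_t$ is drawn. Hence (3) gives $\mathbb E\sum_i\pi_iP_i\le(1+1/(2T))^n\le2$.

We have $|\varphi_{i,t}|\le|s|/2\le1/2$, and $(1+\varphi)^{-1}\le1-\varphi+2\varphi^2$ on this range. Given the past, $f_t$, the current actions and $q_t$, the mean of $(1+\varphi_{i,t})^{-1}$ is thus at most $e^{-G_{i,t}/2}$, where $G_{i,t}$ is the gain in round $t$. It follows that $\mathbb E\sum_i\pi_ie^{G_i/2}/P_i\le1$.

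By Markov's inequality, both sums are at most $3T^2$ with probability at least $1-T^{-2}$. Multiplying their $i$th terms gives $\pi_i^2e^{G_i/2}\le9T^4$ for every $i$. ∎

### E.2 Proof of Lemma C.5

Start from $Q_i=\mathrm{Id}-\Pi_i^0$, and maintain $\mathbf\Sigma=T^{-2}\mathbf I+J^{-1}\sum_iA_i^*Q_iA_i$. Run stages $m=J,J/2,\dots,1$. In stage $m$, while some unit vector $y$ in the range of some $Q_i$ has $\|A_i^*y\|_{\mathbf\Sigma^{-1}}^2>m$, replace $Q_i$ by $Q_i-yy^*$. Let $Q_i^m$ be the projection at the end of the stage. The stopping rule is the third claim.

Stage $J$ removes nothing, because $A_i^*yy^*A_i\preceq J\mathbf\Sigma$. A removal in stage $m$ multiplies $\det\mathbf\Sigma$ by $1-\|A_i^*y\|_{\mathbf\Sigma^{-1}}^2/J\le e^{-m/J}$. The determinant stays between $T^{-2d}$ and $(1+T^{-2})^d$. So stage $m$ makes at most $(J/m)\,d\log(1+T^2)$ removals.

For $m\ge2$, set $\Pi_i^m=Q_i^m-Q_i^{m/2}$. Let $\Pi_i^1$ project onto the range of $Q_i^1A_i$, which has dimension at most $d$. The removal counts give the second claim. The first follows by telescoping, since $\Pi_i^1A_i=Q_i^1A_i$. ∎

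## F HELPER LEMMAS

**Lemma F.1** (Kiefer & Wolfowitz, 1960). *For finitely many vectors $b_e$ spanning at most $k$ dimensions, there is a distribution $\lambda$ such that $\max_e\langle\vartheta,b_e\rangle^2\le k\sum_e\lambda(e)\langle\vartheta,b_e\rangle^2$ for all $\vartheta$.*

**Lemma F.2.** *If $Y$ takes values in $[0,1]$, then $\mathbb E_{\tilde p}Y\le\mathrm{KL}(\tilde p\|p)+2\,\mathbb E_pY$.*

*Proof.* The Donsker–Varadhan inequality gives $\mathbb E_{\tilde p}Y\le\mathrm{KL}(\tilde p\|p)+\log\mathbb E_pe^Y$, and $e^Y\le1+2Y$. ∎
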